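\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bh}{\bs{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Proof and a Sharp Correction of the Tracking Bound for Real-Time Optimal Power Flow with Local Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned local feedback lets distributed energy resources follow a time-varying optimal power flow (OPF) solution without communicating. Liang, Huang, and Zhao bounded the tracking error of such an algorithm through its equilibria and their sensitivity to the learned policy. We give a shorter proof that compares each iterate directly with the OPF solution and needs no sensitivity analysis. We also show that their theorem is false as printed, because its proof uses a monotonicity inequality that its hypotheses do not imply. We obtain the printed upper bound whenever that inequality holds. We obtain it without the inequality for all admissible step sizes above an explicit threshold, including the one in the original experiments. Below the threshold, the bound holds once its drift term is doubled. A two-bus example shows that neither the factor two nor the constant in the threshold can be reduced.
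\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{R}{eal-time} optimal power flow (OPF) algorithms take one step per time slot while loads and costs keep changing. Their basic guarantee is a bound on the distance between the applied setpoint and the current optimizer. Such a bound is of particular value for local controllers, which have no coordinator to correct their errors.

Tracking bounds usually come from a contraction estimate. Reference \cite{pursuit} derived one for a primal-dual OPF controller with inexact feedback. Reference \cite{bernstein} treated general time-varying contractions that are evaluated with an error, and \cite{davydov} developed a continuous-time theory. In these general results the contraction factor is a hypothesis. Finding it is delicate when one voltage measurement drives both active and reactive power. For an incremental controller of this kind, reference \cite{yuan} gave a stability condition that depends on how far the resistance and reactance matrices are from being proportional.

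Liang, Huang, and Zhao \cite{liang} proposed a projected gradient algorithm with a learned local correction. Their main theorem \cite[Theorem~2]{liang} bounds its tracking error by a term for the drift of the optimizer plus a term for the approximation error of the policy. The proof passes through the equilibrium of the learned policy in each slot. It uses an existence and uniqueness theorem, a lemma on the derivative of that equilibrium, and a contraction estimate. The last of these takes componentwise non-decreasing feedback to be a monotone operator of the power injections, which it need not be.

\textit{Contributions:} We shorten this proof and repair the statement, which cannot be proved exactly as printed.
\begin{itemize}
\item Granting the monotonicity used in \cite{liang}, we prove the printed upper bound from one recursion and a one-line estimate (Theorem~\ref{thm:main}(a)). The equilibrium of the learned policy and the sensitivity lemma play no part.
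\item Without that monotonicity, we prove the same bound above a step-size threshold, and the bound with a doubled drift term below it (Theorem~\ref{thm:main}(b),(c)).
\item We give a counterexample to the printed bound, which also shows that the correction is sharp (Theorem~\ref{thm:sharp}).
\end{itemize}
The recursion is the standard one of \cite{pursuit,bernstein}. The difference-quotient matrices that we use appear in \cite{yuan,liang}, and our lower bound on the feedback term is in the spirit of the classical bounds for symmetrized matrix products \cite{strang}. To our knowledge, the resulting contraction estimate, the corrected bound, and the counterexample are new.

\textit{Outline:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} recalls the algorithm and states the tracking bound. Section~\ref{sec:sharp} presents the example, and Section~\ref{sec:conc} closes the paper. The two theorems are proved in the appendices.

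\section{Model and Problem Formulation}
\label{sec:model}
We keep the setting of \cite{liang} and write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A radial network has a slack bus with squared voltage $v_0$ and further buses $1,\dots,N$. In slot $t=0,1,\dots$, the vector $\bx=[\bs{p}^\top,\bs{q}^\top]^\top\in\mathbb{R}^{2N}$ holds the controllable active and reactive injections, and $\bs{d}^t$ holds the uncontrollable ones. The linearized squared voltages are
\begin{equation}
\bs{v}^t(\bx)=v_0\bs{1}+\cA(\bx+\bs{d}^t),\qquad \cA=[R,X].
\end{equation}
Here $R=2\sum_e r_e\bs{1}_e\bs{1}_e^\top$ and $X=2\sum_e x_e\bs{1}_e\bs{1}_e^\top$, where line $e$ has resistance $r_e\geqslant0$ and reactance $x_e\geqslant0$, and $\bs{1}_e$ indicates the buses downstream of $e$. Thus $R$ and $X$ are positive semidefinite. We assume $\cA\neq0$.

Each bus has a nonempty compact convex region $\cY_i^t\subset\mathbb{R}^2$ and a cost $f_i^t$. With $\cY^t=\prod_i\cY_i^t$ and $f^t=\sum_i f_i^t$, the OPF problem is
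\begin{equation}\label{opf}
\min_{\bx\in\cY^t} f^t(\bx)\quad\text{s.t.}\quad
\underline{\bs{v}}\leqslant\bs{v}^t(\bx)\leqslant\overline{\bs{v}},
\end{equation}
and it is assumed feasible. Let $\cK^t$ be the convex hull of $\cY^{t-1}\cup\cY^t$, with $\cK^0=\cY^0$.

\begin{assumption}\label{ass}
Each $f^t$ is continuously differentiable, and there are constants $0<m\leqslant\xi$ such that, for all $t$ and all $\bx,\by\in\cK^t$,
\begin{subequations}\label{cost}
\begin{align}
(\nabla f^t(\bx)-\nabla f^t(\by))^\top(\bx-\by)&\geqslant m\|\bx-\by\|^2,\\
\|\nabla f^t(\bx)-\nabla f^t(\by)\|&\leqslant\xi\|\bx-\by\|.
\end{align}
\end{subequations}
\end{assumption}

Reference \cite{liang} states \eqref{cost} on $\cY^t$, which is the same condition when the regions are fixed. When they move, the algorithm evaluates $\nabla f^t$ on $\cY^{t-1}$, and the proof in \cite{liang} applies \eqref{cost} there too. We therefore state it on $\cK^t$.\footnote{Some condition outside $\cY^t$ is necessary. Let $N=1$ and $q=0$, and let the range of $p$ alternate between $[0,1]$ and $[-1,0]$. Take $f^t(\bx)=\frac12\|\bx\|^2+\alpha^{-1}\operatorname{dist}(\bx,\cY^t)^2$, slack voltage limits, and the zero policy. The optimizer is always $0$ and the policy is optimal, yet the iterates of \eqref{dyn} started at $p=1$ alternate between $p=1$ and $p=-1$.}

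Problem \eqref{opf} has a unique solution $\bx^{*,t}$, whose drift is
\begin{equation}
\gamma=\sup_{t\geqslant1}\|\bx^{*,t}-\bx^{*,t-1}\|.
\end{equation}

\section{The Algorithm and Its Tracking Performance}
\label{sec:alg}
\subsection{Local Feedback Dynamics}
A policy $\bs{u}_{\bs{\varphi}}$ assigns to bus $i$ a vector $u_{\varphi_i}(v_i,d_i)\in\mathbb{R}^2$, and its entries are ordered like those of $\bx$. Write $\bs{U}^t(\bx)=\bs{u}_{\bs{\varphi}}(\bs{v}^t(\bx),\bs{d}^t)$. Starting from $\bx^0\in\cY^0$, the algorithm of \cite{liang} with step size $\alpha>0$ is
\begin{equation}\label{dyn}
\bx^t=\left[\bx^{t-1}-\alpha\big(\nabla f^t(\bx^{t-1})+\bs{U}^t(\bx^{t-1})\big)\right]_{\cY^t},
\end{equation}
where $[\cdot]_{\cY^t}$ is the Euclidean projection. A policy is admissible if it meets three conditions:

\textit{C1).} $u_{\varphi_i}(v_i,d_i)=u_{\vartheta_i}(v_i)+u_{\phi_i}(d_i)$ for every $i$.

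\textit{C2).} Every $u_{\vartheta_i}$ is Lipschitz with constant $L_{\bs{\vartheta}}>0$.

\textit{C3).} $\rho_0+\alpha\ell<1$, where
\[
\rho_0=\sqrt{1-2\alpha m+\alpha^2\xi^2},\qquad \ell=L_{\bs{\vartheta}}\|\cA\|.
\]
These are the conditions of \cite{liang}, with the third rearranged.

By C1) and C2), $\bs{U}^t$ is $\ell$-Lipschitz. The update in slot $t$ thus contracts $\cY^t$ by the factor $\rho_0+\alpha\ell$ and has a single fixed point, called the equilibrium. An admissible policy is \emph{optimal in slot $t$} if its equilibrium satisfies the voltage limits and has the least cost among all such policies.

Every $\by\in\cY^t$ is the equilibrium of an admissible policy, namely the constant $-\nabla f^t(\by)$. Hence the equilibrium of an optimal policy is $\bx^{*,t}$.

\begin{definition}[\cite{liang}]\label{def}
A policy $\bs{u}_{\bs{\varphi}}$ is $\epsilon$-universal if there are policies $\bs{u}_{\bs{\varphi}^{*,t}}$, each optimal in its slot $t$, such that $\|\bs{u}_{\bs{\varphi}^{*,t}}-\bs{u}_{\bs{\varphi}}\|\leqslant\epsilon$ for all $t$ and all inputs.
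\end{definition}

\subsection{Tracking Bound}
The rate used in \cite{liang} is
\begin{equation}
\rho=\rho(\alpha)=\sqrt{1-2\alpha m+\alpha^2(\xi+\ell)^2}.
\end{equation}
Its derivation in \cite[Appendix~B]{liang} relies on the inequality
\begin{equation}\label{mono}
(\bs{U}^t(\bx)-\bs{U}^t(\by))^\top(\bx-\by)\geqslant0,\qquad \bx,\by\in\cK^t.
\end{equation}
Our main result applies whether or not this inequality is true.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, consider an $\epsilon$-universal policy that satisfies C1)--C3), with both components of every $u_{\vartheta_i}$ non-decreasing and with $\rho<1$. Let $L_h\geqslant\min\{\alpha,1/\xi\}$. Then the iterates of \eqref{dyn} satisfy, for all $t$,
\begin{align}
\|\bx^t-\bx^{*,t}\|\leqslant{}&\kappa^t\|\bx^0-\bx^{*,0}\|\nonumber\\
&+\frac{c\rho\gamma+(1+\rho)L_h\epsilon}{1-\rho},\label{bound}
\end{align}
where:
\begin{itemize}
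\item[(a)] $c=1$ and $\kappa=\rho$ if \eqref{mono} holds for all $t$;
\item[(b)] $c=1$ and $\kappa=\rho$ if $\alpha\geqslant\frac{2}{3(m+\xi)}$;
\item[(c)] $c=2$ and $\kappa=\frac{2\rho}{1+\rho}<1$ otherwise.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

Theorem~2 of \cite{liang} asserts that $\limsup_t\|\bx^t-\bx^{*,t}\|$ is the last term of \eqref{bound} with $c=1$ in all cases. It is printed as an equality, but only an upper bound can be meant, since $\epsilon$ may be increased without changing the iterates. Parts (a) and (b) give this bound with the same exponential rate. The experiments in \cite{liang} have $m=\xi=2$ and $\alpha=0.48$, which is above the threshold $1/6$ of part (b).

In \cite{liang}, $L_h$ serves as a Lipschitz constant of the equilibrium with respect to the policy, and the value $L_h=\alpha$ is derived for it. Our condition admits that value. It also admits every true Lipschitz constant. Indeed, the constant policies attached to distinct points $\bx,\by\in\cY^t$ differ by at most $\xi\|\bx-\by\|$, so such a constant is at least $1/\xi$. (If every $\cY^t$ is a single point, the tracking error is zero.)

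\section{Sharpness on a Two-Bus Feeder}
\label{sec:sharp}
Let $N=1$, $R=0$, $X=1$, $v_0=1$, and $\underline{v}<1<\overline{v}$. The device runs at a fixed power factor: in every slot, its region is the segment from $\bs{0}$ to $\bs{e}=[1,-1]^\top/\sqrt2$. A point $\by^t$ starts at $\bs{0}$ and sweeps back and forth along this segment in steps of length $1/n$, where $n$ is a positive integer. For $0<k<1$ and $0<\alpha<1/3$, set $\bx^0=\bs{0}$, $\bs{d}^t=-\by^t$, and
\begin{equation}\label{example}
f^t(\bx)=\tfrac12\|\bx-\by^t\|^2,\qquad
\bs{u}_{\bs{\varphi}}(v,d)=[k(v-1),\,0]^\top.
\end{equation}
Here $m=\xi=1$, so the threshold of Theorem~\ref{thm:main}(b) is $1/3$. Inequality \eqref{mono} fails, since its left side is $-\frac{k}{2}\|\bx-\by\|^2$. Let $E=\limsup_t\|\bx^t-\bx^{*,t}\|$.

\begin{theorem}\label{thm:sharp}
These instances satisfy the hypotheses of Theorem~\ref{thm:main} for every $\epsilon>0$. Moreover:
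\begin{itemize}
\item[(a)] for every $\alpha\in(0,1/3)$, there are $k$ and $n$ such that $E>\rho\gamma/(1-\rho)$;
\item[(b)] for every $c<2$, there are $\alpha$, $k$, and $n$ such that $E>c\rho\gamma/(1-\rho)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:sharp}.
\end{IEEEproof}

Letting $\epsilon\to0$ refutes the printed bound for every finite $L_h$. The policy in \eqref{example} has the neural network form of \cite{liang}, with zero weights, an output bias, and a linear voltage term. With zero multipliers and auxiliary variables, it is also a fixed point of the training iteration of \cite{liang}, because at its equilibria the cost gradients vanish and the voltage limits are slack.

For a numerical instance, take $\alpha=0.1$, $k=0.5$, and $n=100$. Then $\rho/(1-\rho)<9.8$, whereas \eqref{lower} below gives $E>12.2\gamma$.

The failure persists if the segment is replaced by the box $[-1,1]^2$. While the projection is inactive, $\bs{z}^t=\by^t-\bx^t$ obeys
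\[
\bs{z}^t=M(\bs{z}^{t-1}\pm\gamma\bs{e}),\qquad
M=\begin{bmatrix}0.9&-0.05\\0&0.9\end{bmatrix}.
\]
Since $\|M\|\leqslant0.95$, induction gives $\|\bs{z}^t\|\leqslant19\gamma=0.19$, and the projection never acts. During an outward sweep the recursion has the fixed point $\gamma[14,-9]^\top/\sqrt2$, whose norm lies between $11.7\gamma$ and $12\gamma$. Each such sweep ends within $0.95^{100}\cdot31\gamma<0.2\gamma$ of this point, so $E>11.5\gamma$.

\section{Conclusion}
\label{sec:conc}
We derived the tracking bound of \cite{liang} by treating the OPF solution as an approximate fixed point of the learned update. The printed constants are valid when the feedback is a monotone operator or when $\alpha\geqslant2/(3(m+\xi))$. In the remaining cases the bound holds with a doubled drift term, and no smaller universal factor suffices. Like the original theorem, these results concern the linearized power flow. Their extension to the nonlinear model is left for future work.

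\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Let $E_t=\|\bx^t-\bx^{*,t}\|$. For $t\geqslant1$, put $\bw=\bx^{t-1}-\bx^{*,t}$ and
\begin{align*}
\bg&=\nabla f^t(\bx^{t-1})-\nabla f^t(\bx^{*,t}),\\
\bh&=\bs{U}^t(\bx^{t-1})-\bs{U}^t(\bx^{*,t}).
\end{align*}
In each case we will check that
\begin{equation}\label{key}
\|\bw-\alpha(\bg+\bh)\|\leqslant\kappa\|\bw\|.
\end{equation}
The point $\bx^{*,t}$ is fixed by the update with policy $\bs{u}_{\bs{\varphi}^{*,t}}$, which is within $\epsilon$ of $\bs{u}_{\bs{\varphi}}$. As the projection is nonexpansive, \eqref{key} gives
\[
E_t\leqslant\|\bw-\alpha(\bg+\bh)\|+\alpha\epsilon
\leqslant\kappa(E_{t-1}+\gamma)+\alpha\epsilon,
\]
and therefore
\begin{equation}\label{rec}
E_t\leqslant\kappa^tE_0+\frac{\kappa\gamma+\alpha\epsilon}{1-\kappa}.
\end{equation}
Inequality \eqref{key} is trivial if $\bw=\bs{0}$. Otherwise we divide $\bw,\bg,\bh$ by $\|\bw\|$, so that
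\[
\|\bw\|=1,\quad \bw^\top\bg\geqslant m,\quad \|\bg\|\leqslant\xi,\quad \|\bh\|\leqslant\ell.
\]
Note also that $m\leqslant\xi$ implies
\begin{equation}\label{rho}
\rho\geqslant\rho_0\geqslant\max\{1-\alpha m,\ \alpha\xi-1\}.
\end{equation}

\textit{Case (a).} Here $\bw^\top\bh\geqslant0$, so
\[
\|\bw-\alpha(\bg+\bh)\|^2\leqslant1-2\alpha m+\alpha^2(\xi+\ell)^2=\rho^2.
\]
By \eqref{rho}, $\alpha\leqslant(1+\rho)\min\{\alpha,1/\xi\}\leqslant(1+\rho)L_h$. Hence \eqref{rec} implies \eqref{bound}.

This finishes the proof in the situation treated by the argument of \cite{liang}. The rest is needed only to dispense with \eqref{mono}.

\textit{An estimate without \eqref{mono}.} We first show that
\begin{equation}\label{half}
\bw^\top\bh\geqslant-\ell/2.
\end{equation}
Split $\bw$ and $\bh$ into active and reactive parts. Then $\bh_p=D_p\cA\bw$ and $\bh_q=D_q\cA\bw$, where the diagonal matrices $D_p,D_q$ hold the difference quotients of the components of the $u_{\vartheta_i}$, with $0$ where the two voltages agree. These entries lie in $[0,L_{\bs{\vartheta}}]$. Thus $\bw^\top\bh=\ell\,\bs{a}^\top\bs{b}$, where
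\[
\bs{a}=\frac{D_p\bw_p+D_q\bw_q}{L_{\bs{\vartheta}}},\qquad
\bs{b}=\frac{R\bw_p+X\bw_q}{\|\cA\|}.
\]
The symmetric matrices $D_p/L_{\bs{\vartheta}}$, $D_q/L_{\bs{\vartheta}}$, $R/\|\cA\|$, and $X/\|\cA\|$ lie between $0$ and $I$ in the semidefinite order, so any two differ by at most $1$ in norm. Hence $\|\bs{a}-\bs{b}\|\leqslant\|\bw_p\|+\|\bw_q\|\leqslant\sqrt2$, and $4\bs{a}^\top\bs{b}\geqslant-\|\bs{a}-\bs{b}\|^2\geqslant-2$. This is \eqref{half}.

Next we use a standard fact \cite[Lemma~2.1]{wachsmuth}: if $F$ is differentiable on an open convex set and $|(\nabla F(\bx)-\nabla F(\by))^\top(\bx-\by)|\leqslant\delta\|\bx-\by\|^2$ there, then $\nabla F$ is $\delta$-Lipschitz there. Put $\sigma=(m+\xi)/2$ and take $F=f^t-\frac{\sigma}{2}\|\cdot\|^2$ on the interior of $\cK^t$.\footnote{If $\cK^t$ has empty interior, work in its affine hull and discard, throughout this appendix, the component of $\nabla f^t$ orthogonal to that hull. This preserves \eqref{cost} and changes none of the projections onto $\cY^t$.} Passing to the boundary by continuity gives
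\[
\|\bg-\sigma\bw\|\leqslant\xi-\sigma.
\]
Consequently $\bg^\top\bh\leqslant\sigma\bw^\top\bh+(\xi-\sigma)\ell$. With $s=\alpha\sigma$,
\begin{align*}
\|\bw-\alpha(\bg+\bh)\|^2
&\leqslant\rho_0^2+\alpha^2\ell^2-2\alpha(\bw-\alpha\bg)^\top\bh\\
&\leqslant\rho^2-2\alpha\ell s-2\alpha(1-s)\bw^\top\bh.
\end{align*}
The last expression is affine in $\bw^\top\bh\in[-\ell/2,\ell]$. Evaluating it at the two endpoints yields
\begin{equation}\label{general}
\|\bw-\alpha(\bg+\bh)\|^2\leqslant\rho^2+\alpha\ell\max\{1-3s,\,-2\}.
\end{equation}

\textit{Case (b).} Here $s\geqslant1/3$, so \eqref{general} gives \eqref{key} with $\kappa=\rho$. We conclude as in case (a).

\textit{Case (c).} Here $s<1/3$. By \eqref{rho}, $\rho\geqslant1-s>2/3$ and $\rho_0-\alpha\xi\geqslant1-2s$. Condition C3) then gives
\[
1-\rho^2>(\rho_0+\alpha\ell)^2-\rho^2
=2\alpha\ell(\rho_0-\alpha\xi)\geqslant2\alpha\ell(1-2s).
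\]
Since $1-3s\leqslant(1-s)(1-2s)\leqslant\rho(1-2s)$, the right side of \eqref{general} is at most
\[
\rho^2+\frac{\rho(1-\rho^2)}{2}
=\frac{4\rho^2}{(1+\rho)^2}-\frac{\rho(1-\rho)^2(\rho^2+2\rho-1)}{2(1+\rho)^2}.
\]
The last fraction is positive because $2/3<\rho<1$. So \eqref{key} holds with $\kappa=2\rho/(1+\rho)$, for which
\[
\frac{\kappa\gamma+\alpha\epsilon}{1-\kappa}
=\frac{2\rho\gamma+(1+\rho)\alpha\epsilon}{1-\rho}.
\]
Finally, $\alpha\xi\leqslant2s<1$ gives $\alpha\leqslant L_h$, so \eqref{rec} implies \eqref{bound}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}
The voltage is $v^t(\bx)=1+\cA(\bx-\by^t)$, so $\bx^{*,t}=\by^t$ and $\gamma=1/n$. Both $\nabla f^t$ and $\bs{U}^t$ vanish at $\by^t$. The policy is separable and non-decreasing, with $\ell=k$ and
\[
\rho_0+\alpha\ell=1-\alpha+\alpha k<1,\quad
\rho^2=1-2\alpha+\alpha^2(1+k)^2<1.
\]
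It is thus admissible and optimal in every slot. Taking $\bs{\varphi}^{*,t}=\bs{\varphi}$ shows that it is $\epsilon$-universal for every $\epsilon>0$.

Let $\eta=1-\alpha+\alpha k/2\in(0,1)$. Projecting the bracketed point in \eqref{dyn} onto the line spanned by $\bs{e}$ gives $\eta\bx^{t-1}+(1-\eta)\by^t$. This point lies in the segment, so it equals $\bx^t$.

The signed error $\delta_t=\bs{e}^\top(\by^t-\bx^t)$ lies in $[-1,1]$, and it obeys $\delta_t=\eta(\delta_{t-1}+\gamma)$ during each outward sweep. Evaluating it at the ends of these sweeps gives
\begin{equation}\label{lower}
\frac{E}{\gamma}\geqslant\frac{\eta(1-\eta^n)}{1-\eta}-n\eta^n.
\end{equation}
The right side tends to $\eta/(1-\eta)$ as $n\to\infty$, while $\rho$ does not depend on $n$.

For (a), we compute
\[
\eta^2-\rho^2=\alpha k\left(1-3\alpha-\tfrac34\alpha k\right).
\]
Given $\alpha<1/3$, this is positive for small $k$. Then $\eta/(1-\eta)>\rho/(1-\rho)$, and a large $n$ proves the claim.

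For (b), fix $k$ and note that $1-\rho=\alpha+O(\alpha^2)$. Hence
\[
\lim_{\alpha\to0}\frac{\eta/(1-\eta)}{\rho/(1-\rho)}=\frac{2}{2-k}.
\]
Given $c<2$, choose $k<1$ with $2/(2-k)>c$, then $\alpha$ small, and then $n$ large. \hfill$\blacksquare$

\end{document}
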